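# Greedy Feature Signing Beats Random Halving: Polynomial Gains for Periodic Matérn Kernels and Sharp Rates for Rough Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy signing of kernel features is a basic halving step for streaming coresets and covariate balancing. It outperforms random signs in practice, yet its standard guarantee is the same $\mathcal O(\sqrt n)$ discrepancy that random signs achieve. We prove that its advantage is polynomial and, for rough kernels, determine the exponent. Our setting is one halving of i.i.d. covariates with a positive $C^2$ density on the $d$-dimensional torus, using a periodic Matérn kernel of smoothness $\nu$. For every $d$ and $\nu$, the expected kernel discrepancy is $\mathcal O(n^{1/2-\delta})$ for an explicit $\delta>0$. For the paired rule with $d\ge2$ and $\nu<1$, the discrepancy over the Hölder ball of order $d/2+\tau$, averaged over the first $n$ steps, is $\Theta(n^{1/2-\tau/(d+2\nu)})$ whenever $0<\tau<(d+2\nu)/4$. This includes the Laplace kernel. If moreover $2\nu(d+2\nu+3)<d$, the kernel discrepancy at time $n$ is $\Theta(n^{d/(2d+4\nu)})$, the square root of the effective dimension. In these ranges the greedy rate has the form of the lower bound for arbitrary signings, with the dimension $d$ replaced by $d+2\nu$.

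## 1. Introduction

Covariate balancing asks that two groups of units have nearly equal averages over a rich class of functions. When the class is a ball of a reproducing kernel Hilbert space (RKHS), splitting a sample into balanced halves is a vector balancing problem. One assigns signs to the feature vectors so that their signed sum is short. The simplest online method gives each new vector the sign that shortens the current sum. It is deterministic and has no tuning parameter beyond the kernel.

Karnin & Liberty (2019) used this rule for kernel density coresets, and Ren et al. (2026) built their streaming treatment effect estimator on it. Both report that it clearly outperforms random sampling. Both also prove only that the signed sum has norm $\mathcal O(\sqrt n)$, which random signs achieve in any Hilbert space. Their analysis therefore leaves the reason for using the rule unexplained.

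The difficulty is that a kernel has infinitely many eigendirections, while each sign is decided almost entirely by the leading ones. A weak direction feels a very small restoring force. Meanwhile the discontinuous sign function could pump imbalance into it from the strong directions. Finite-dimensional stability arguments lose the inverse of the smallest eigenvalue and do not exclude this.

We control this transfer by comparing the running imbalance with its own spatial translates. Convexity shows that the greedy drift can increase the energy of the difference only by a lower-order amount. A localized form of the same inequality limits how much energy can gather in a small region.

Our contributions, all for i.i.d. covariates with a positive $C^2$ density on the torus and a periodic Matérn kernel, are the following.

1) We prove a polynomial improvement over random signs for every smoothness and dimension (Theorem 4.3).
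2) For the paired rule with $d\ge2$ and $\nu<1$, we determine the time-averaged discrepancy up to constants over a range of Hölder classes, including the class whose order matches the kernel (Theorem 4.8).
3) For the paired rule with $d\ge2$, we determine the kernel discrepancy at a fixed time when $2\nu(d+2\nu+3)<d$. This covers every $\nu<1/2$ in large enough dimension (Corollary 4.9).
4) We deduce that, for Hölder targets with $\tau<\min\{1,d/4\}$, matching the kernel to the target class is polynomially suboptimal. Rougher kernels approach the best exponent of any signing (Sec. 5).

For $\nu\ge1/2$ we do not determine the exact exponent of the kernel discrepancy. For the Laplace kernel ($\nu=1/2$, $d\ge2$) we place its gain over random signs between $1/(2d+10)$ and $1/(2d+2)$.

## 2. Related Work

**Greedy balancing.** Sequentially minimizing imbalance goes back to Taves (1974) and Pocock & Simon (1975), and Ma et al. (2024) extend it to general feature maps. Aru et al. (2018) analyze the greedy inner-product rule for a fixed distribution in a fixed finite dimension. For kernel features, Karnin & Liberty (2019) prove the $\sqrt n$ bound. Ren et al. (2026) apply the rule to differences of paired points so that the halves have equal size. For the related herding algorithm, Bach et al. (2012) show that the classical condition for a fast rate fails in infinite dimension. Faster rates are known for greedy quadrature with optimized weights (arXiv:2612.30488).

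Here the points arrive at random and only their signs can be chosen. We know of no earlier polynomial improvement over $\sqrt n$ for greedy signing with these infinite-rank kernels.

**Randomized discrepancy.** The self-balancing walk (Alweiss et al., 2021) and kernel thinning (Dwivedi & Mackey, 2024; Carrell et al., 2025) obtain strong bounds by making the expected sign linear in the current imbalance. Bansal et al. (2021) treat stochastic arrivals with specially designed potentials.

Those analyses rely on the modified rules and do not cover the greedy one. Our tools come mostly from regularity theory: difference quotients in the manner of Nirenberg (1955), Littlewood–Paley commutators, and a Hardy–Littlewood covering argument. Lemma 4.1 is the suffix-averaging argument of Shamir & Zhang (2013).

## 3. Problem Formulation and Notation

Covariates $X_1,X_1',X_2,X_2',\dots$ are i.i.d. with density $p$ on $\mathbb T=\mathbb R^d/\mathbb Z^d$. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^d$. The following assumption is in force throughout.

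**Assumption 3.1.** The density $p$ is positive and $C^2$. The kernel is $\kappa(x-x')$, where $\kappa(0)=1$ and $\kappa$ has Fourier coefficients
$$\lambda(m)=\lambda_\nu(m)\propto(\rho^2+|m|^2)^{-s},\qquad s=\nu+d/2,\quad \nu,\rho>0 .$$

The RKHS $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=\sum_m|\hat f(m)|^2/\lambda(m)$. We write $K$ for convolution with $\kappa$.

**Greedy signing.** Start from $\mu_0=0$, put $f_t=K\mu_t$, and set $\operatorname{sign}(0)=1$. The *paired rule* is
$$\sigma_t=-\operatorname{sign}\big(f_{t-1}(X_t)-f_{t-1}(X_t')\big),\qquad \mu_t=\mu_{t-1}+\sigma_t(\delta_{X_t}-\delta_{X_t'}).$$
The *single-point rule* omits the terms involving $X_t'$. In both cases
$$f_t=f_{t-1}+\sigma_tv_t,\qquad \sigma_t=-\operatorname{sign}\langle f_{t-1},v_t\rangle_{\mathcal H},$$
for i.i.d. vectors $v_t$ with $\|v_t\|_{\mathcal H}\le2$. Hence $\|f_t\|_{\mathcal H}^2\le4t$ always.

**Discrepancies.** For a target smoothness $\tau>0$, let $\alpha=\tau+d/2$ and
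$$\mathsf S_\tau(n)=\Big(\sum_m\lambda_\tau(m)|\hat\mu_n(m)|^2\Big)^{1/2},\qquad \mathsf C_\tau(n)=\sup_{\|g\|_{C^\alpha}\le1}\int g\,d\mu_n .$$
These are the discrepancies over the Matérn-$\tau$ RKHS ball and the Hölder ball of the same order. The kernel discrepancy is $\mathsf S_\nu(n)=\|f_n\|_{\mathcal H}$. Random signs make all of them of order $\sqrt n$.

**Notation.** Constants in $\lesssim$ and $\asymp$ depend only on $d,\nu,\rho,p$ and the stated exponents. Integrals in $h$ are over $\mathbb R^d$. Frequencies $j,J$ range over $\{1,2,4,\dots\}$, and
$$J_*=n^{1/(2s)},\qquad \omega_r(h)=c_d\,r^{-d}(1+|h|/r)^{-d-2},$$
where $c_d$ makes $\omega_r$ a probability density.

A *$J$-bump* is a Fourier multiplier whose symbol is supported in $J/2\le|\xi|\le2J$ and has $k$-th derivatives $\mathcal O_k(J^{-k})$. By integration by parts, its kernel on $\mathbb R^d$ is $\mathcal O_q(J^d(1+J|h|)^{-q})$ for every $q$. All moments of the kernel vanish.

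Fix a smooth, even, real $\varphi$ supported in $1/2\le|\xi|\le2$, with $\sum_J\varphi(\xi/J)^2=1$ for $|\xi|\ge1$. Let $\Delta_J$ have symbol $\varphi(\xi/J)^2$. For the paired rule $\mu_n$ has total mass zero, and the standard Littlewood–Paley bounds give
$$J^{-\alpha}\|\Delta_J\mu_n\|_1\lesssim\min\{\mathsf S_\tau(n),\mathsf C_\tau(n)\},\qquad \mathsf C_\tau(n)\lesssim\sum_JJ^{-\alpha}\|\Delta_J\mu_n\|_1. \tag{1}$$

With $\ell_J(\xi)=1-e^{-|\xi|^2/J^2}$, define the energy *at* and *above* frequency $J$ by
$$b_J(t)=\sum_m\varphi(m/J)^2\frac{|\hat f_t(m)|^2}{\lambda(m)},\qquad \mathcal E_J(t)=\sum_m\ell_J(m)\frac{|\hat f_t(m)|^2}{\lambda(m)} .$$
Then $\|\Delta_J\mu_t\|_2^2\lesssim J^{2s}b_J(t)\lesssim J^{2s}\mathcal E_J(t)$.

## 4. Methodology

**Overview.** Random signs leave energy of order $nJ^{-2\nu}$ at frequency $J$. For $\nu<1$ we show that greedy signs do no worse at any frequency, up to a constant. We then show that frequencies well below $J_*$ are damped, while those well above $J_*$ are not.

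### 4.1. Convex Structure of Greedy Signing

For the paired rule, let $X'\sim p$ be independent of $f_t$, and define
$$\Phi_t(a)=\mathbb E_{X'}|a-f_t(X')|,\qquad u_t(x)=\mathbb P_{X'}\big(f_t(X')<f_t(x)\big)-\mathbb P_{X'}\big(f_t(X')>f_t(x)\big).$$
Thus $u_t(x)\in[-1,1]$ is the centered rank of $f_t(x)$. For any continuous $g$ determined by the first $t$ steps,
$$\mathbb E\Big[\int g\,d(\mu_{t+1}-\mu_t)\,\Big|\,\text{first $t$ steps}\Big]=-2\int g\,u_t\,p . \tag{2}$$
Ties contribute nothing, because $g(X)-g(X')$ is antisymmetric. For the single-point rule take $\Phi_t(a)=|a|$ and $u_t=\operatorname{sign}f_t$. Then Eq. (2) holds with $1$ in place of $2$.

In both cases $u_t(x)$ is a subgradient of the convex function $\Phi_t$ at $f_t(x)$. Therefore
$$\beta_t(x,y):=\Phi_t(f_t(y))-\Phi_t(f_t(x))-u_t(x)\big(f_t(y)-f_t(x)\big)\ge0, \tag{3}$$
$$\Gamma_t(x,y):=\beta_t(x,y)+\beta_t(y,x)=|f_t(y)-f_t(x)|\,|u_t(y)-u_t(x)| .$$
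Define the size and the *dissipation* by
$$N_t=\int\Phi_t(f_t)\,p,\qquad D_t(h)=\int\Gamma_t(x,x+h)\,dx .$$
Note that $N_t$ is the conditional mean of $|\langle f_t,v_{t+1}\rangle_{\mathcal H}|$.

**Lemma 4.1** (Size of the imbalance). *For either rule and any interval $I\subset\{0,\dots,n\}$,*
$$\frac1{|I|}\sum_{t\in I}\mathbb EN_t\le4+2\log\frac{n+1}{|I|}.$$

*Proof.* We may assume that $I$ ends at $n$. Put $a_t=\mathbb EN_t$, and let $A_i$ be the mean of $a_i,\dots,a_n$. For $t\ge i$,
$$\|f_{t+1}-f_i\|_{\mathcal H}^2\le\|f_t-f_i\|_{\mathcal H}^2-2|\langle f_t,v_{t+1}\rangle|+2|\langle f_i,v_{t+1}\rangle|+4 .$$
Summing over $t$ and taking expectations gives $A_i\le a_i+2$. In particular $A_0\le2$. Also
$$(n-i)A_{i+1}=(n-i+1)A_i-a_i\le(n-i)A_i+2 .$$
Summing the increments $2/(n-i)$ proves the claim. ∎

Let $\bar\nu=\nu$ if $\nu<1$. Otherwise let $\bar\nu$ be any number in $(0,1)$.

**Lemma 4.2** (Translation inequality). *For either rule, all $h$ and $J$, and $0\le i\le t\le n$,*
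$$\sum_{k=0}^n\mathbb ED_k(h)\lesssim n|h|^{2\bar\nu},\qquad \mathbb E\mathcal E_J(t)\lesssim tJ^{-2\bar\nu}, \tag{4}$$
$$\mathbb E\mathcal E_J(t)\le\mathbb E\mathcal E_J(i)+CJ^{-2\bar\nu}\sum_{k=i}^{t-1}(1+\mathbb EN_k). \tag{5}$$

*Proof.* Let $V_k(h)=\|f_k-f_k(\cdot+h)\|_{\mathcal H}^2$ and $Lg=2g-g(\cdot+h)-g(\cdot-h)$. Translations are isometries of $\mathcal H$, so
$$V_{k+1}-V_k=2\int Lf_k\,d(\mu_{k+1}-\mu_k)+\|v_{k+1}-v_{k+1}(\cdot+h)\|_{\mathcal H}^2 .$$
The last term is at most $8(1-\kappa(h))\lesssim|h|^{2\bar\nu}$. By Eq. (3),
$$\int(Lf_k)\,u_k\,p=\int\Phi_k(f_k)\,Lp+\int p(x)\big[\beta_k(x,x+h)+\beta_k(x,x-h)\big]dx .$$
The first integral is at least $-C|h|^{2\bar\nu}N_k$, since $|Lp|\lesssim\min\{1,|h|^2\}$. The second is at least $(\min p)D_k(h)$. Eq. (2) now gives
$$\mathbb EV_{k+1}+c\,\mathbb ED_k(h)\le\mathbb EV_k+C|h|^{2\bar\nu}(1+\mathbb EN_k).$$
Sum over $k$ and use Lemma 4.1. The statements about $\mathcal E_J$ follow because $2\mathcal E_J(k)$ is the mean of $V_k(h)$ over $h\sim\mathcal N(0,\mathbf I/(2\pi^2J^2))$. ∎

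**Theorem 4.3** (Polynomial gain). *Let $d\ge1$ and $\nu>0$. For either rule, $\mathbb E\|f_n\|_{\mathcal H}\lesssim n^{1/2-\delta}$ for every*
$$\delta<\frac{\min\{\nu,1\}}{2(d+\nu+\min\{\nu,1\})}.$$

*Proof.* Every Fourier coefficient of $f_n$ is $\mathcal O(N_n)$. For the paired rule this follows from $\hat f_n(0)=0$ and $\|f_n-\int f_np\|_1\lesssim N_n$. Hence
$$\|f_n\|_{\mathcal H}\lesssim J^{d+\nu}N_n+\mathcal E_J(n)^{1/2}.$$
By Lemmas 4.1 and 4.2, the expectation is $\lesssim J^{d+\nu}\log(2n)+\sqrt n\,J^{-\bar\nu}$. Choose $J^{d+\nu+\bar\nu}\asymp\sqrt n$, with $\bar\nu$ close to $1$ if $\nu\ge1$. ∎

### 4.2. From Dissipation to Damping

From here on we consider the paired rule, with $d\ge2$ and $\nu<1$. Dissipation multiplies an increment of $f_t$ by an increment of its rank. Ranks cannot be nearly flat around many points, so dissipation controls the oscillation of $f_t$ at most points. Define
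$$O_{t,r}(x)=\int\omega_r(h)|f_t(x+h)-f_t(x)|\,dh,\qquad G_{t,r}(x)=\int\omega_r(h)\Gamma_t(x,x+h)\,dh .$$
Eq. (4) implies
$$\sum_{t=0}^n\mathbb E\int G_{t,r}\lesssim nr^{2\nu}. \tag{6}$$

**Lemma 4.4** (Rank inequality). *For all $A,r>0$, the set $\{O_{t,r}>A\sqrt{G_{t,r}}\}$ has Lebesgue measure $\lesssim\sqrt{N_t}/A$.*

*Proof.* See Appendix A. ∎

This suffices for Hölder classes. For RKHS balls we must also bound the energy carried by the exceptional set.

Fix $J$ and $2\le M\le J$. Put $W=M/J$, and let $\chi_x$ be the uniform density on $x+[0,W]^d$. Let $B_j$ have symbol $(\ell_J/\lambda)^{1/2}\varphi(\cdot/j)$. The local energy
$$e_t(x)=\sum_j\int\chi_x\,(B_jf_t)^2$$
satisfies $\int e_t=\mathcal E_J(t)$.

**Lemma 4.5** (Energy stays spread out). *Let $\nu\le1/2$ and $J^d\le n$. There is a constant $C_1$ such that, for all $t\le n$,*
$$\mathbb E\int\big(e_t-C_1nJ^{-2\nu}\big)_+\lesssim nJ^{-2\nu}\,\frac{\log M}{M}.$$

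*Proof.* See Appendix B. ∎

**Lemma 4.6** (Damping of one frequency band). *Let $\nu\le1/2$ and $M\ge2$. Let $I\subset\{0,\dots,n\}$ be an interval with $|I|\ge n/M$. For every $J$,*
$$\frac1{|I|}\sum_{t\in I}\mathbb Eb_J(t)\lesssim\Big(J^dM^{2s+3}+\frac{nJ^{-2\nu}}M\Big)\log M .$$

*Proof.* See Appendix C. ∎

### 4.3. Frequencies That Remain Unbalanced

Somewhat above $J_*$, the accumulated drift is too small to cancel the sampling noise.

**Lemma 4.7** (Undamped band). *For all large $n$ there is $J\asymp J_*$ such that $\mathbb E\|\Delta_J\mu_n\|_1\gtrsim\sqrt{nJ^d}$.*

*Proof.* See Appendix D. ∎

### 4.4. Main Theoretical Result

**Theorem 4.8** (Sharp rates). *Under Assumption 3.1, run the paired rule with $d\ge2$ and $0<\nu<1$. For $\tau>0$ let*
$$R_\tau(n)=n^{\frac12-\frac{\tau}{d+2\nu}} .$$
*The following hold for all large $n$.*

*(a) For every $\tau>0$, both $\mathbb E\mathsf S_\tau(n)$ and $\mathbb E\mathsf C_\tau(n)$ are $\gtrsim R_\tau(n)$.*

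*(b) If $\tau<(d+2\nu)/4$, then $\frac1n\sum_{t=1}^n\mathbb E\mathsf C_\tau(t)\asymp R_\tau(n)$.*

*(c) If $\tau\le\nu\le1/2$ and $\tau<\tau_0:=\frac{d+2\nu}{2(d+2\nu+4)}$, then $\mathbb E\mathsf S_\tau(n)\asymp(\mathbb E\mathsf S_\tau(n)^2)^{1/2}\asymp R_\tau(n)$.*

*Proof.* We have $R_\tau(n)=\sqrt n\,J_*^{-\tau}$, so (a) follows from Eq. (1) and Lemma 4.7. It remains to prove the upper bounds.

**Part (b).** Draw $t$ uniformly from $\{1,\dots,n\}$ and $x$ uniformly from $\mathbb T$, and include both in $\mathbb E$. Put
$$y=nJ^{-2s},\qquad \xi=J^{-2s}|\Delta_J\mu_t(x)|,\qquad O=O_{t,1/J}(x),\qquad G=G_{t,1/J}(x).$$
The operator $J^{-2s}\Delta_JK^{-1}$ is a $J$-bump, so $\xi\lesssim O$. Eqs. (4) and (6) give $\mathbb E\xi^2\lesssim yJ^{-2\nu}$ and $\mathbb EG\lesssim J^{-2\nu}$.

Let $Z=O/\sqrt G$, with $0/0=0$. Lemmas 4.1 and 4.4 give $\mathbb P(Z>A)\lesssim1/A$, and hence $\mathbb E[Z^2\mathbf 1_{Z\le A}]\lesssim A$. Applying Cauchy–Schwarz on $\{Z\le A\}$ and on its complement,
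$$\mathbb E\xi\lesssim J^{-\nu}\big(\sqrt A+\sqrt{y/A}\big).$$
For $y\ge1$ take $A=\sqrt y$. For $y<1$ use the bound on $\mathbb E\xi^2$ directly. Together these give
$$\frac1n\sum_{t=1}^n\mathbb E\|\Delta_J\mu_t\|_1\lesssim\sqrt{nJ^d}\,\min\{1,(J/J_*)^{s/2}\}.$$
When $0<\tau<s/2$, the sum in Eq. (1) decays geometrically on both sides of $J_*$. It is therefore $\lesssim\sqrt n\,J_*^{-\tau}$.

**Part (c).** Let $\mathcal E_J^*=\max_{t\le n}\mathbb E\mathcal E_J(t)$. For $J\le J_*$ put
$$z=J_*/J,\qquad M=2z^{2\tau_0},\qquad k=\lceil n/M\rceil .$$
Since $\tau_0=s/(2s+4)$, we have $J^dM^{2s+4}\asymp nJ^{-2\nu}=J_*^dz^{2\nu}$. Also $M\le n$ for large $n$. We claim that
$$\mathcal E_J^*\le\mathcal E_{2J}^*+CnJ^{-2\nu}\frac{\log M}M\le\mathcal E_{2J}^*+C'J_*^d\,z^{2(\nu-\tau_0)}\log(2z). \tag{7}$$

Times $t<k$ are covered by Eq. (4). For $t\ge k$, average Eq. (5) over $i\in I=\{t-k+1,\dots,t\}$. By Lemma 4.1, its last term is $\lesssim nJ^{-2\nu}\log(M)/M$. Moreover,
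$$\mathcal E_J(i)-\mathcal E_{2J}(i)\lesssim\sum_j\min\{(j/J)^2,(J/j)^{d+1}\}\,b_j(i).$$
Apply Lemma 4.6 to each $b_j$, with the same $M$ and $I$. The resulting sum is geometric on both sides of $j=J$, so it is $\lesssim nJ^{-2\nu}\log(M)/M$. This proves Eq. (7).

For $J>J_*$, Eq. (4) gives $\mathcal E_J^*\lesssim nJ^{-2\nu}\le J_*^d$. We now sum Eq. (7) downward from $J_*$.

If $\tau=\nu<\tau_0$, the series converges. Hence $\mathbb E\|f_n\|_{\mathcal H}^2\lesssim\mathcal E_1^*\lesssim J_*^d=R_\nu(n)^2$.

If $\tau<\nu$, choose $\tau'$ with $\tau<\tau'<\min\{\nu,\tau_0\}$. Then $\mathbb Eb_J(n)\lesssim nJ^{-2\nu}\min\{1,(J/J_*)^{2\tau'}\}$ for every $J$. Hence
$$\mathbb E\mathsf S_\tau(n)^2\asymp\sum_JJ^{2(\nu-\tau)}\mathbb Eb_J(n)\lesssim nJ_*^{-2\tau}.\qquad∎$$

**Corollary 4.9** (Kernel discrepancy). *For the paired rule with $d\ge2$ and $2\nu(d+2\nu+3)<d$,*
$$\mathbb E\|f_n\|_{\mathcal H}^2\asymp n^{d/(d+2\nu)}\asymp\sum_m\min\{1,n\lambda(m)\}.$$
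*For the periodic Laplace kernel, $\nu=1/2$, and every $d\ge2$,*
$$n^{1-\frac1{d+1}}\lesssim\mathbb E\|f_n\|_{\mathcal H}^2\lesssim n^{1-\frac1{d+5}}\log n .$$

*Proof.* The first condition is equivalent to $\nu<\tau_0$, which implies $\nu<1/2$, so part (c) applies. For $\nu=1/2$, the lower bound is part (a). Summing Eq. (7) gives $\mathcal E_1^*\lesssim J_*^{d+1-2\tau_0}\log n$, which is the upper bound. ∎

*Remark.* The first condition holds for all $\nu\le1/6$ when $d\ge2$, and for $\nu=1/4$ when $d\ge4$. For Hölder classes, part (b) covers the matched order $\tau=\nu$ for every $\nu<1$ and $d\ge2$.

## 5. Implications for Covariate Balancing

**Treatment effect error.** Let $r_0,r_1$ be the outcome regressions. Retaining the $n$ positively signed points out of $2n$ changes the empirical mean of $r_1-r_0$ by exactly $\frac1{2n}\int(r_1-r_0)\,d\mu_n$.

The signs can instead be used to assign treatment. Given the covariates, the difference in means then has expectation equal to the sample mean of $r_1-r_0$ plus $\frac1{2n}\int(r_1+r_0)\,d\mu_n$.

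By Theorem 4.3, both imbalance terms are $\mathcal O(n^{-1/2-\delta})$ in expectation, uniformly over a ball of $\mathcal H$. They are thus polynomially smaller than the sampling error, whereas under random signs they are of the same order.

**Choice of kernel.** Every signing of the sample has $\mathbb E\mathsf C_\tau(n)\gtrsim n^{1/2-\tau/d}$, by the classical bump argument. In expectation a constant fraction of the points lie at distance $\gtrsim n^{-1/d}$ from all others. Each of them can carry a bump of height $\asymp n^{-\alpha/d}$ with its own sign.

Fix $d\ge2$ and $\tau<d/4$, so that Theorem 4.8(b) applies for every $\nu\in(0,1)$. The time-averaged greedy exponent $\frac12-\frac\tau{d+2\nu}$ strictly improves as $\nu$ decreases, and it tends to $\frac12-\frac\tau d$. In particular, if $\tau<1$, the matched kernel $\nu=\tau$ is polynomially worse than any rougher one.

## 6. Conclusion

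For i.i.d. covariates with a smooth positive density on the torus, greedy signing with a Matérn kernel beats random halving by a power of $n$. For rough kernels and the paired rule, in the ranges of Theorem 4.8, the gain is exactly $n^{\tau/(d+2\nu)}$. The exact kernel discrepancy outside the range of Corollary 4.9 remains open, as does the Gaussian kernel. Our results concern one halving step. Later levels of a merge-and-reduce tree receive dependent inputs and are not covered.

# Appendix

## A. Proof of Lemma 4.4

We drop the indices $t$ and $r$. If $N=0$, then $f$ is constant and there is nothing to prove. Otherwise let $F$ be the law of $f(X)$ for $X\sim p$, let $c$ be its mean, and put $T=A\sqrt N$. Jensen's inequality gives $\int|f-c|\,p\le N$.

**Step 1: Exceptional points.** Call a nondegenerate closed interval $I\subset[c-2T,c+2T]$ *light* if $F(I)<2|I|/A^2$. Let $U$ be the union of the light intervals.

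A union of nondegenerate intervals equals the union of countably many of them. Any finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence $F(U)\le16T/A^2$.

Discard every $x$ with $f(x)\in U$, or $|f(x)-c|>T$, or $O(x)>T$. We have $\int O\le2\int|f-c|\lesssim N$, and $p$ is bounded below. By Markov's inequality, the discarded set has measure
$$\lesssim T/A^2+N/T=2\sqrt N/A .$$

**Step 2: Remaining points.** Fix a remaining $x$, and write $\delta(h)=|f(x+h)-f(x)|$. Suppose $\delta(h)>0$. By the definition of $u$, the increment $|u(x+h)-u(x)|$ is at least the $F$-mass of the closed interval between $f(x)$ and $f(x+h)$.

The subinterval of length $\min\{\delta,T\}$ with endpoint $f(x)$ lies in $[c-2T,c+2T]$ and is not light. Therefore
$$\Gamma(x,x+h)\ge2\delta\min\{\delta,T\}/A^2 .$$
By Cauchy–Schwarz,
$$O(x)^2\le\int\omega\,\delta\min\{\delta,T\}\cdot\int\omega\,(1+\delta/T)\le\frac{A^2G(x)}2\cdot2 .\qquad∎$$

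## B. Proof of Lemma 4.5

Put $q_j=\min\{1,j/J\}^2$ and $\theta_j=\min\{1,1/(jW)\}$. Then $B_j$ is $q_j^{1/2}j^s$ times a $j$-bump, and $KB_j$ is $q_j^{1/2}j^{-s}$ times a $j$-bump. Splitting the sum at $j=J/M$ and $j=J$, and using $\nu\le1/2$, gives
$$\Lambda:=\sum_jq_j\theta_jj^{-2\nu}\lesssim J^{-2\nu}\frac{\log M}M .$$

Let $A_{x,j}g=KB_j(\chi_xB_jg)$. Expanding the square,
$$e_{i+1}(x)-e_i(x)=\zeta_{i+1}(x)+2\sum_j\int A_{x,j}f_i\,d(\mu_{i+1}-\mu_i), \tag{8}$$
where $\zeta_i(x)=\sum_j\int\chi_x(B_jv_i)^2$. The series converges absolutely, because $\|A_{x,j}f\|_\infty\lesssim W^{-d}j^{-\nu}\|f\|_{\mathcal H}$.

We sum Eq. (8) over $i<t$. We show that the result is at most $C_1nJ^{-2\nu}$ plus errors whose expected $L^1(dx)$ norm is $\mathcal O(n\Lambda)$.

**Step 1: Quadratic terms.** The variables $\zeta_i(x)$ are i.i.d. and do not depend on the signs. The periodized kernel of $KB_j$ has squared $L^2$ norm $\lesssim q_jj^{-2\nu}$, and $\sum_jq_jj^{-2\nu}\lesssim J^{-2\nu}$. Since $p$ is bounded,
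$$\mathbb E\zeta_i(x)\le C_1J^{-2\nu},\qquad 0\le\zeta_i(x)\lesssim W^{-d}J^{-2\nu}.$$
Their sum therefore has mean at most $C_1nJ^{-2\nu}$ and standard deviation
$$\lesssim nJ^{-2\nu}(nW^d)^{-1/2}\le nJ^{-2\nu}/M\le n\Lambda .$$
Here we used $n\ge J^d$ and $d\ge2$.

**Step 2: Martingale terms.** Center the $j$-th linear term in Eq. (8) by its conditional mean. Its conditional variance is $\lesssim\|A_{x,j}f_i\|_2^2$. Young's inequality, from $L^2$ or from $L^1$, gives
$$\|A_{x,j}f_i\|_2^2\lesssim q_jj^{-2s}\min\{W^{-d},j^d\}\int\chi_x(B_jf_i)^2\le q_j\theta_j^2j^{-2\nu}\int\chi_x(B_jf_i)^2 .$$
By Eq. (4), $\mathbb E\|B_jf_i\|_2^2\lesssim q_j\mathbb Eb_j(i)\lesssim nq_jj^{-2\nu}$. The $j$-th martingale thus has norm $\lesssim nq_j\theta_jj^{-2\nu}$ in $L^2(dx\otimes\mathbb P)$. These norms sum to $\mathcal O(n\Lambda)$.

**Step 3: Drift terms.** By Eq. (2), the conditional mean of the linear terms is $-4\sum_j\int p\,u_i\,A_{x,j}f_i$. Drop the index $i$, and write
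$$A_{x,j}g(y)=\int a_{x,j}(y,h)\,g(y+h)\,dh .$$
This operator annihilates constants, so Eq. (3) gives
$$-\int p\,u\,A_{x,j}f=-\int p\,A_{x,j}[\Phi(f)]+\iint p(y)\,a_{x,j}(y,h)\,\beta(y,y+h)\,dh\,dy. \tag{9}$$

The first term on the right equals $-\int\chi_x\,(KB_jp)\,(B_j\Phi(f))$. Since $p\in C^2$, its $L^1(dx)$ norm is at most
$$\|KB_jp\|_\infty\|B_j\Phi(f)\|_1\lesssim q_jj^{-2}N\le q_j\theta_jj^{-2\nu}N .$$
The last step uses $W\le1$ and $2\nu\le1$. By Lemma 4.1, these terms contribute $\mathcal O(n\Lambda)$.

For the second term, let $c_j$ and $\tilde c_j$ be the even kernels on $\mathbb R^d$ of $KB_j$ and $B_j$. Then
$$a_{x,j}(y,h)=\chi_x(y)\,(c_j*\tilde c_j)(h)+\varepsilon_{x,j}(y,h),$$
$$\varepsilon_{x,j}(y,h)=\int_{\mathbb R^d}c_j(w)\big[\chi_x(y+w)-\chi_x(y)\big]\tilde c_j(h-w)\,dw .$$

On integer frequencies, the symbols of $c_j*\tilde c_j$ sum to $\ell_J$. This is the symbol of the identity minus a Gaussian average. The partial sums converge uniformly on continuous functions, because their smooth frequency cutoffs form an approximate identity.

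The function $h\mapsto\beta(y,y+h)$ is continuous, periodic and nonnegative, and it vanishes at $0$. Hence
$$\sum_j\int(c_j*\tilde c_j)(h)\,\beta(y,y+h)\,dh\le0 .$$
So the main part of the drift is nonpositive for every $x$.

Finally, $\int|\chi_x(y+w)-\chi_x(y)|\,dx\lesssim\min\{1,|w|/W\}$. The decay of the bumps then gives
$$\int|\varepsilon_{x,j}(y,h)|\,dx\lesssim q_j\theta_j\,\omega_{1/j}(h).$$
Since $0\le\beta\le\Gamma$, the remaining part of Eq. (9) has $L^1(dx)$ norm
$$\lesssim q_j\theta_j\int\omega_{1/j}(h)D(h)\,dh .$$
Summing over $i$ and $j$ and applying Eq. (4) bounds its expectation by $\mathcal O(n\Lambda)$. ∎

## C. Proof of Lemma 4.6

Write $\overline{\mathbb E}$ for the expectation averaged over $t\in I$. Lemma 4.1 gives $\overline{\mathbb E}N_t\lesssim\log M$.

**Case 1: $J^d>n$.** The bound $b_J(t)\le4n$ suffices.

**Case 2: $J<M$.** As in the proof of Theorem 4.3, $b_J(t)\lesssim J^{2s+d}N_t^2$. Taking the geometric mean with $b_J(t)\le4n$ gives $b_J(t)\lesssim\sqrt n\,J^{s+d/2}N_t$. The claim follows from
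$$\sqrt n\,J^{s+d/2}\le\frac{nJ^{-2\nu}}M+MJ^{2s+d+2\nu}\le\frac{nJ^{-2\nu}}M+J^dM^{2s+2}.$$

**Case 3: $M\le J$ and $J^d\le n$.** Let $\bar e_t(x)=\int\chi_x(B_Jf_t)^2$. Then $\bar e_t\le e_t$ and $b_J(t)\lesssim\int\bar e_t$. Since $B_J$ annihilates constants,
$$|B_Jf_t(y)|\lesssim J^s\int\omega_{1/J}(x+h-y)\,|f_t(x+h)-f_t(x)|\,dh .$$

As a function of $y\in x+[0,W]^d$, the weight $\omega_{1/J}(x+h-y)$ has $L^2(\chi_x)$ norm $\lesssim M^{d/2}\omega_W(h)$. Indeed, for $|h|\le2\sqrt d\,W$ the norm is $\lesssim(J/W)^{d/2}=M^{d/2}W^{-d}$. For larger $h$ the weight is pointwise $\lesssim J^{-2}|h|^{-d-2}\lesssim\omega_W(h)$. Minkowski's inequality therefore gives
$$\bar e_t(x)\lesssim J^{2s}M^d\,O_{t,W}(x)^2 .$$

Let $Z_t=\{O_{t,W}>M\sqrt{G_{t,W}}\}$. Eq. (6) gives $\overline{\mathbb E}\int G_{t,W}\lesssim MW^{2\nu}$, so
$$\overline{\mathbb E}\int_{\mathbb T\setminus Z_t}\bar e_t\lesssim J^{2s}M^{d+3}(M/J)^{2\nu}=J^dM^{2s+3}.$$

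Lemma 4.4 gives $\overline{\mathbb E}|Z_t|\lesssim\log(M)/M$. On $Z_t$ we use
$$\bar e_t\le C_1nJ^{-2\nu}+(e_t-C_1nJ^{-2\nu})_+ .$$
Lemma 4.5 then gives $\overline{\mathbb E}\int_{Z_t}\bar e_t\lesssim nJ^{-2\nu}\log(M)/M$. ∎

## D. Proof of Lemma 4.7

**Step 1: Near-ties are rare.** Let $w=x-x'\ne0$, represented in $[-1/2,1/2]^d$. We claim that
$$\mathbb P\big(|f_t(x)-f_t(x')|\le\delta\big)\le C\delta/|w|+2^{-t}. \tag{10}$$

Put $g_w(y)=(\kappa(y+w)-\kappa(y))/|w|$. Compactify the set of parameters $w$ by adding the limits $\theta\cdot\nabla\kappa$, for $|\theta|=1$.

The kernel $\kappa$ is real analytic away from $0$. Since $d\ge2$, each function in this family is analytic on a connected set that omits at most two points. Each is nonconstant, as its Fourier coefficients show. Its gradient is therefore nonzero almost everywhere.

For each parameter, choose finitely many closed cubes that avoid the singular points and cover all but $1/(4\max p)$ of $\mathbb T$, such that on each cube some partial derivative is bounded away from zero. The same cubes work for nearby parameters. By compactness there are sets $E_w$ and a single constant $C$ such that, for every interval $I$,
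$$\mathbb P(x'-X\notin E_w)\le\tfrac14,\qquad \mathbb P\big(x'-X\in E_w,\ g_w(x'-X)\in I\big)\le C|I| .$$

The process $Y_t=(f_t(x)-f_t(x'))/|w|$ satisfies
$$Y_t=Y_{t-1}\pm\big(g_w(x'-X_t)-g_w(x'-X_t')\big).$$
Let $\pi_t=\sup_a\mathbb P(|Y_t-a|\le\eta)$, and take a union bound over the two signs. On the event $x'-X_t\in E_w$, integrate over $X_t$ first. On its complement, integrate first over $Y_{t-1}$, which is independent of $(X_t,X_t')$. This gives $\pi_t\le C\eta+\pi_{t-1}/2$. Iterating with $\eta=\delta/|w|$ proves Eq. (10).

**Step 2: The drift is regular.** Distinguishing whether $|f_t(x+h)-f_t(x)|$ exceeds $\delta$ gives
$$|u_t(x+h)-u_t(x)|\le\Gamma_t(x,x+h)/\delta+2\,\mathbb P_{X'}\big(|f_t(X')-f_t(x)|\le\delta\big).$$
The function $1/|w|$ is integrable because $d\ge2$. With $\delta=|h|^\nu$, Eqs. (4) and (10) yield
$$\sum_{t<n}\mathbb E\|u_t(\cdot+h)-u_t\|_1\lesssim n|h|^\nu+1 .$$
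The same bound holds for $u_tp$, since $p$ is Lipschitz and $|u_t|\le1$. Integrating against the kernel of $\Delta_J$ gives
$$\sum_{t<n}\mathbb E\|\Delta_J(u_tp)\|_1\lesssim nJ^{-\nu}+1. \tag{11}$$

**Step 3: The noise dominates.** By Eq. (2),
$$\mathcal M(x)=\Delta_J\mu_n(x)+2\sum_{t<n}\Delta_J(u_tp)(x)$$
is a sum of $n$ martingale differences $\xi_t$. For large $J$, the periodized kernel of $\Delta_J$ has $L^1$ norm $\mathcal O(1)$, supremum $\mathcal O(J^d)$ and squared $L^2$ norm $\asymp J^d$. Hence $|\xi_t|\lesssim J^d$ and $\mathbb E[\xi_t^2\mid\text{past}]\asymp J^d$.

The martingale Rosenthal inequality (Burkholder, 1973) states that
$$\mathbb E\mathcal M(x)^4\lesssim\mathbb E\Big(\sum_t\mathbb E[\xi_t^2\mid\text{past}]\Big)^2+\sum_t\mathbb E\xi_t^4 .$$
When $J^d\le n$, the right side is $\mathcal O((nJ^d)^2)$. By Hölder's inequality,
$$\mathbb E|\mathcal M(x)|\ge\frac{(\mathbb E\mathcal M(x)^2)^{3/2}}{(\mathbb E\mathcal M(x)^4)^{1/2}}\gtrsim\sqrt{nJ^d}.$$

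Finally, $nJ^{-\nu}=\sqrt{nJ^d}\,(J_*/J)^s$. Take $J\in[C_0J_*,2C_0J_*]$ for a large constant $C_0$. Since $d<2s$, we have $J^d\le n$ for large $n$. By Eq. (11), the drift then contributes at most half of the lower bound on $\mathbb E\|\mathcal M\|_1$. This proves the lemma. ∎
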